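# A RANDOMIZED LONG STEP ALGORITHM FOR MONOTONE AFFINE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider an affine variational inequality in $n$ variables whose matrix is positive semi-definite, but not necessarily symmetric. Let its feasible set be described by $p$ equations and by $m$ inequalities with a coefficient matrix of rank $r\ge1$. For integer data, we give a randomized algorithm that finds an exact solution or decides that there is none. It never errs, and its expected number of arithmetic operations is
$$\tilde O\big((m+p)n+n^\omega+(mr+r^\omega)\,\ell\big).$$
Here $\omega$ is an exponent of matrix multiplication, and $\ell$ is a given bound on the logarithms of the dimension and the subdeterminants of the problem. One can take $\ell=O(L)$, where $L$ is the input size. Cao and Ferris obtained $O(m^{1/2}(m+n+p)^{5/2}L)$. Our algorithm halves the central path parameter in each iteration, and never forms the Newton matrix.

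## 1. INTRODUCTION

This paper concerns the arithmetic complexity of monotone affine variational inequalities. Let $M$, $A$ and $B$ be matrices of sizes $n\times n$, $m\times n$ and $p\times n$, and let
$$X=\{x\mid Ax\le b,\ Bx=d\}.$$
The problem AVI$(q,M,X)$ asks for a point $x\in X$ with
$$\text{(AVI)}\qquad (Mx+q)^T(x'-x)\ge0\quad\text{for all }x'\in X.$$
Throughout, $x^TMx\ge0$ for all $x$, and no symmetry is assumed. We also take $A\neq0$, since otherwise only linear equations have to be solved.

Introduce multipliers $s,u$ and slacks $v$ through the equations
$$G\begin{pmatrix}s\\x\\u\\1\end{pmatrix}=\begin{pmatrix}0\\0\\v\end{pmatrix},\qquad G=\begin{pmatrix}0&-B&0&d\\B^T&M&A^T&q\\0&-A&0&b\end{pmatrix}.\tag{1.1}$$
By linear programming duality, $x$ solves (AVI) exactly when it extends to a solution of
$$\text{(GLCP)}\qquad (1.1),\quad u,v\ge0,\quad u^Tv=0.$$
Let $T$ be the set of pairs $(u,v)$ that satisfy (1.1) for some $s,x$. Differences of such solutions satisfy $\Delta u^T\Delta v=\Delta x^TM\Delta x\ge0$. Thus $T$ is monotone:
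$$u^Tv'+v^Tu'\le u^Tv+u'^Tv'\qquad\text{for }(u,v),(u',v')\in T.\tag{1.2}$$

Put $K=m+n+p$. For integer data, call an integer $\ell$ *admissible* if $\Lambda=2^\ell$ is at least $4K$ and at least the absolute value of every subdeterminant of $G$. These subdeterminants are bounded by $\prod(1+|G_{ij}|)$, so a constant multiple of the input size $L$ of [5] is admissible. Let $\omega>2$ be any number such that rational $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. We count exact arithmetic operations, comparisons and coin tosses of given bias. The symbol $\tilde O$ hides powers of $\log K$.

**Theorem 1.1.** *Suppose that the data are integers, $M$ is positive semi-definite, and an admissible $\ell$ is given. Let $r=\operatorname{rank}A\ge1$. There is a randomized algorithm that returns an exact solution of* AVI$(q,M,X)$ *or reports that none exists. Its answer is always correct, and its expected number of operations is*
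$$\tilde O\big((m+p)n+n^\omega+(mr+r^\omega)\,\ell\big).$$

Cao and Ferris [5] adapted the method of Kojima, Mizuno and Yoshise [17] to (GLCP). They obtained $O(m^{1/2}K^3L)$ operations, and stated $O(m^{1/2}K^{5/2}L)$ with rank-one updates. If $p\le m$ and $m\ge n^{\omega-1}$, the latter bound is of order $m^3L$, while ours is $\tilde O(mn\ell)$. Each of our $O(\ell)$ iterations then costs no more, up to logarithms, than reading a dense $A$.

The fastest related methods known to us are for linear programming, the case $M=0$. For $m\ge n$ and $p=0$, their costs are as follows, apart from logarithms of the accuracy and condition parameters. The line of work begun by Cohen, Lee and Song [11] has reached $m^{\omega+o(1)}$ in the paper of Jiang, Kyng and Zöcklein [16]. For tall problems, van den Brand and coauthors obtained $\tilde O(mn+n^3)$ in [4] and $\tilde O(mn+n^{2.5})$ in [3]. Clarkson's algorithm [8] and the recent strongly polynomial algorithms (see [19]) depend less on $\ell$ and more on the dimensions, and are not comparable with ours.

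Theorem 1.1 gives the dependence $mn+n^\omega$ for every monotone $M$. It thus covers convex quadratic programs and convex-concave quadratic games on polyhedra. The tall linear programming bounds do not carry over to these. Even for a bilinear game, the usual linear program has order $m$ variables as well as order $m$ inequalities.

The closest work is [16], and we follow its plan. It reduces the path parameter by a constant factor, observes that the next central point lies in an $\ell_1$ ball of radius $O(m)$, and finds that point by randomized mirror descent on a cocoercive equation. That equation contains an explicit $m\times m$ matrix. We cannot afford this matrix, nor even a Gram matrix of the scaled $A$. Our main new ingredient is a different equation, built from a sketch of $A$, which satisfies an exact identity (Lemma 3.3). The identity puts no restriction on the size of $M$ or of its skew-symmetric part. We then show how to solve the equation, in an averaged sense, in $\tilde O(m)$ steps of amortized cost $\tilde O(r)$.

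The complete procedure is as follows.

**Step 1:** Pass to an artificial problem with a known starting point (Appendix A).

**Step 2:** Describe its set $T$ by a matrix of full column rank (Section 2).

**Step 3:** Perform $O(\ell)$ iterations of the path following algorithm (Section 5).

**Step 4:** Round the last iterate to an exact solution of the artificial problem (Appendix B).

**Step 5:** Read off a solution of AVI$(q,M,X)$, or its unsolvability (Theorem A.1).

Section 3 derives the equation used in each iteration, and Section 4 gives the method that solves it. The data structure for that method is in Appendix C.

We write $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm and its operator norm. Submatrices are denoted by $E_{\alpha\beta}$, $E_{\alpha\cdot}$ and $E_{\cdot\beta}$. Scalar functions act on vectors by components, and $\log$ is the natural logarithm. We use freely that inverses, ranks and solutions of consistent matrix equations of order $n$ can be computed in $O(n^\omega)$ operations [14].

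## 2. TRANSFORMATION TO A PROBLEM OF FULL COLUMN RANK

In this section the data are integers. The nonzero entries of $G$ lie in $n$ rows and $n+1$ columns. Hence $G$ has $O(Kn)$ nonzero entries and rank at most $2n+1$.

**Lemma 2.1.** *Let $E$ be a submatrix of $G$ and $c$ a vector. In expected $\tilde O(Kn+n^\omega)$ operations, and without error, we can find a nonsingular submatrix $E_{\alpha\beta}$ of order $\operatorname{rank}E$, decide whether $Eh=c$ is consistent, and if so find a solution with $\|h\|_\infty\le\Lambda\|c\|_1$.*

*Proof.* For a matrix of rank $\rho$ with $z$ nonzero entries, the algorithm of [6] finds $\rho$ independent columns, with high probability, in $\tilde O(z+\rho^\omega)$ operations. Apply it to the columns and then to the rows to get a candidate $E_{\alpha\beta}$. Repeat if the candidate is not square and invertible.

The candidate is maximal exactly when $\Sigma=E-E_{\cdot\beta}E_{\alpha\beta}^{-1}E_{\alpha\cdot}$ vanishes. We test this as in [18]. The entries of $(\det E_{\alpha\beta})\Sigma$ are integers of absolute value at most $\Lambda$, and a nonzero polynomial with such coefficients cannot vanish at $\Lambda+1$. So it suffices to apply $\Sigma$, in factored form, to the vector of powers of $\Lambda+1$. Repeat if the result is nonzero.

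Finally, set $h_\beta=E_{\alpha\beta}^{-1}c_\alpha$ and the other components to zero. This solves $Eh=c$ if any vector does, and Cramer's rule gives the bound. □

We say that a set $T$ is in *reduced form* if
$$T=\{(u,v)\mid v=b-\bar Ay,\ (y,-\bar A^Tu)\in\mathcal R\text{ for some }y\},\tag{2.1}$$
$$\mathcal R=\{(y^0+Y_1h,\ g^0+Y_2h)\mid h\in\mathbb R^r\}.$$
Here $\bar A$ is $m\times r$ of rank $r$, the $2r\times r$ matrix $\binom{Y_1}{Y_2}$ has rank $r$, and $Y_1^TY_2$ is positive semi-definite. The last condition says that $\mathcal R$ is monotone. It implies (1.2), since $\Delta u^T\Delta v=\Delta y^T\Delta g$ for $g=-\bar A^Tu$.

**Lemma 2.2.** *Given one solution of* (1.1), *we can put $T$ in reduced form, with $r=\operatorname{rank}A$, in expected $\tilde O(Kn+n^\omega)$ operations.*

*Proof.* By Lemma 2.1 we can write $A=\bar AW$, with $\bar A=A_{\cdot\beta}$ and $W=A_{\alpha\beta}^{-1}A_{\alpha\cdot}$. Then (2.1) holds with
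$$\mathcal R=\{(Wx,g)\mid Bx=d,\ B^Ts+Mx+q=W^Tg\text{ for some }s\}.$$
This affine set is monotone, as $(W\Delta x)^T\Delta g=\Delta x^TM\Delta x$. The given solution supplies a point $(y^0,g^0)$ in it.

Use Lemma 2.1 to replace $B$ by a row basis. For $h\in\mathbb R^r$ consider
$$\begin{pmatrix}0&-B\\B^T&M+W^TW\end{pmatrix}\begin{pmatrix}\Delta s\\\Delta x\end{pmatrix}=\begin{pmatrix}0\\W^Th\end{pmatrix}.$$
A left null vector $(s,x)$ of this matrix has $x^TMx+\|Wx\|^2=0$, so $Wx=0$. The system is therefore consistent. Solving it for the $r$ unit vectors takes $O(n^\omega)$ operations and gives a linear map $Y_1h=W\Delta x$.

With $Y_2=I-Y_1$, each pair $(Y_1h,Y_2h)$ is a direction of $\mathcal R$. There are no other directions, because by monotonicity a direction $(\Delta y,\Delta g)$ is determined by $\Delta y+\Delta g$. □

## 3. AN EQUATION FOR THE CENTRAL PATH

From here through Theorem 5.1, $T$ is any set in reduced form with real data, and we write $A$ for $\bar A$.

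**Lemma 3.1.** *If $C$ has $r$ independent columns, then $Y_2+C^TCY_1$ is nonsingular. If $T$ contains a positive pair, then it contains a positive pair $(u^*,v^*)$ with $u_i^*v_i^*=1$ for all $i$.*

*Proof.* Suppose $(Y_2+C^TCY_1)h=0$. Multiplication by $(Y_1h)^T$ gives $CY_1h=0$. Hence $Y_1h=0$, then $Y_2h=0$, and so $h=0$.

Taking $C=A$, we see that for each $c\in\mathbb R^m$ there is $(y,g)\in\mathcal R$ with $g+A^TAy=A^T(b-c)$. Then $v=b-Ay$ and $u=c-v$ form a pair in $T$ with sum $c$. By Minty's theorem [21], $T$ is maximal monotone. McLinden's theorem [20, Theorem 2] (see also [5, Theorem 3.4]) states that a maximal monotone set containing a positive pair contains, for each $\mu>0$, a positive pair with all products $u_iv_i$ equal to $\mu$. □

Assume that $T$ contains a positive pair. Fix $(u^*,v^*)$ as in the lemma, and let $(y^*,g^*)\in\mathcal R$ correspond to it. To describe this point cheaply, we use a sparse embedding.

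**Lemma 3.2** (Cohen [10]). *One can draw a random $k\times m$ matrix $S$, with $k\le m$ and $k=O(r\log 2r)$, whose columns have $O(\log2r)$ nonzero entries and $1$-norm at most a number $\kappa=O(\log 2r)$, $\kappa\ge1$, such that with probability at least $0.9$*
$$\|SAy\|\ge\|Ay\|\quad\text{for all }y.\tag{3.1}$$

This is the embedding of [10] with distortion $1/2$, rescaled so that its nonzero entries are $\pm2$. If that embedding has more than $m$ rows, take $S=I$.

Suppose that $C=SA$ has full column rank, and put
$$C^+=(C^TC)^{-1}C^T,\qquad U=AC^+.$$
Then $UC=A$, and (3.1) implies $\|U\|\le1$. The product $AC^+$ is never multiplied out.

Our unknown is $\xi=(a,w,z)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^k$, of dimension $N=2m+k\le3m$. Define positive vectors $u=u(a)$ and $v=v(a)$ by
$$u-v=a,\qquad u_iv_i=1.$$
This is the Chen–Harker–Kanzow–Smale parametrization, used also in [16]. The block $w$ estimates $u^*$, and $z$ estimates $-Sv^*$. By Lemma 3.1, there is a unique $(y,g)\in\mathcal R$ with
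$$g+C^TCy=C^T(z+Sb)-A^Tw,\tag{3.2}$$
and it depends affinely on $(w,z)$. Define
$$f(\xi)=\begin{pmatrix}f_1\\f_2\\f_3\end{pmatrix}=\begin{pmatrix}u-w\\b-U(z+Sb)-v\\z+Sb-Cy\end{pmatrix},\qquad Q=\begin{pmatrix}I&I&0\\-I&0&U\\0&-U^T&I\end{pmatrix}.$$
Let $F=Qf$, with blocks $F_1,F_2,F_3$. Under (3.1), each block row and block column of $Q$ has two nonzero blocks of norm at most one, so $\|Q\|\le2$. Finally, put
$$\xi^*=(u^*-v^*,\ u^*,\ -Sv^*),\qquad D(\xi)=(\xi-\xi^*)^TF(\xi).$$
For the rest of this section, $\Delta$ denotes the difference from the starred value.

**Lemma 3.3.** *We have $f(\xi^*)=0$, and for every $\xi$*
$$D(\xi)=\Delta y^T\Delta g-\Delta u^T\Delta v+\|f\|^2+f_1^Tf_2.\tag{3.3}$$
*The terms $\Delta y^T\Delta g$ and $-\Delta u^T\Delta v$ are nonnegative, and $\|f\|^2+f_1^Tf_2\ge\frac12\|f\|^2$.*

*Proof.* Since $z^*+Sb=Cy^*$, the pair $(y^*,g^*)$ solves (3.2) at $\xi^*$. It follows that $f(\xi^*)=0$. Subtracting the starred equations gives
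$$\Delta u=\Delta w+f_1,\qquad-\Delta v=U\Delta z+f_2,$$
$$C\Delta y=\Delta z-f_3,\qquad\Delta g=C^T(f_3-U^T\Delta w).$$
Therefore
$$\Delta y^T\Delta g=\Delta z^Tf_3-\|f_3\|^2-\Delta w^TU\Delta z+\Delta w^TUf_3,$$
$$-\Delta u^T\Delta v=\Delta w^TU\Delta z+\Delta w^Tf_2+f_1^TU\Delta z+f_1^Tf_2.$$
On the other hand, $\Delta a=\Delta w+U\Delta z+f_1+f_2$, so
$$\begin{aligned}D&=\Delta a^T(f_1+f_2)+\Delta w^T(Uf_3-f_1)+\Delta z^T(f_3-U^Tf_2)\\&=\|f_1+f_2\|^2+\Delta w^Tf_2+f_1^TU\Delta z+\Delta w^TUf_3+\Delta z^Tf_3.\end{aligned}$$
Comparison yields (3.3).

The term $\Delta y^T\Delta g$ is nonnegative because $\mathcal R$ is monotone. Also $\Delta u_i\Delta v_i\le0$, because $v_i=1/u_i$ and $v_i^*=1/u_i^*$. The last claim follows from $2|f_1^Tf_2|\le\|f_1\|^2+\|f_2\|^2$. □

We shall not need a point at which $F$ is small. It is enough that an average of values of $F$ be small in the maximum norm. Take finitely many points $\xi$ with convex weights, and denote the weighted average of any quantity by a bar. Define
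$$u'=\bar u-\bar F_1-S^T\bar F_3,\qquad v'=\bar v+\bar F_1+\bar F_2.\tag{3.4}$$
A correction through the transpose of a sketch is used for linear programs in [7].

**Lemma 3.4.** *The pair $(u',v')$ lies in $T$, and $\bar u_i\bar v_i\ge1$ for all $i$. If $\|\bar F\|_\infty\le\epsilon$, then*
$$\|u'-\bar u\|_\infty\le2\kappa\epsilon,\qquad\|v'-\bar v\|_\infty\le2\kappa\epsilon,$$
$$u'^Tv'\le m+\bar D+2\kappa\epsilon\,(\|u^*\|_1+\|v^*\|_1).$$

*Proof.* At each point $\xi$, the relations $UC=A$ and $C=SA$ give
$$b-Ay=v+f_2+Uf_3=v+F_1+F_2,$$
$$g=C^Tf_3-A^Tw=A^T(S^TF_3+f_2-w)=-A^T(u-F_1-S^TF_3).$$
Average these equations. Since $(\bar y,\bar g)\in\mathcal R$, we get $(u',v')\in T$. The Cauchy–Schwarz inequality gives $\bar u_i\bar v_i\ge1$. The norm bounds follow from $\|S^T\bar F_3\|_\infty\le\kappa\epsilon$.

The function $\Delta y^T\Delta g$ is a nonnegative quadratic on the affine set $\mathcal R$, so it is convex there. Thus
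$$(u'-u^*)^T(v'-v^*)=(\bar y-y^*)^T(\bar g-g^*)\le\overline{\Delta y^T\Delta g}.$$
Moreover, $\bar u^Tv^*+\bar v^Tu^*=2m-\overline{\Delta u^T\Delta v}$. Insert both facts in
$$u'^Tv'=(u'-u^*)^T(v'-v^*)+u'^Tv^*+v'^Tu^*-m,$$
and use the norm bounds and Lemma 3.3. □

## 4. A SAMPLING METHOD FOR THE EQUATION

In this section $f:\mathbb R^N\to\mathbb R^N$ is any map and $F=Qf$. We assume only that, for some $\xi^*$ and a known $R\ge N$,
$$\|Q\|\le2,\qquad\|\xi^*\|_1\le R,\qquad D(\xi):=(\xi-\xi^*)^TF(\xi)\ge\tfrac12\|f(\xi)\|^2\ \text{ for all }\xi.\tag{4.1}$$

The method is stochastic mirror descent with the hyperbolic entropy of [12]. Its sampling is in the spirit of [13] and [9]. The point $\xi$ follows $\sinh\theta$ lazily, where $\theta$ is the accumulated step. Lazy updates tested over dyadic time intervals appear in [2, 3, 4].

Given $0<\epsilon\le1$, choose an integer $H\ge10^4R\log4R$ with $H=O(R\log4R)$, and put
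$$\gamma=\frac{10^{-6}\epsilon N}{H},\qquad J=\Big\lceil\frac H{\gamma\epsilon}\Big\rceil,\qquad\delta=\frac1{2\lceil\log_22J\rceil}.$$
These choices ensure
$$J\ge N,\qquad\gamma^2J\le2\cdot10^{-6}N,\qquad H/\gamma\le\epsilon J.\tag{4.2}$$

To *refresh* index $i$ at time $t$ means to set $t_i=t$ and to choose, by a fixed deterministic rule, numbers $\xi_i$ and $\sigma_i$ with
$$|\xi_i-\sinh\theta_i^t|\le\gamma,\qquad\cosh\theta^t_i\le\sigma_i\le2\cosh\theta_i^t.$$
They stay fixed until the next refresh of $i$. A *window* is an integer interval $(t-h,t]$, where $t\ge1$ and $h\in\{1,2,4,\dots\}$ divides $t$.

**Step 1:** Set $t=0$ and $\theta^0=0$. Refresh every index.

**Step 2:** If $\sum_i\sigma_i>H$, stop with failure. Otherwise, if $t=J$, stop.

**Step 3:** Let $\xi^t$ be the current $\xi$, and put $f=f(\xi^t)$ and $Z_t=N+\|f\|^2$. Draw an index $j$ with probability $(1+f_j^2)/Z_t$, where $f_j$ now denotes a scalar component. Set
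$$\lambda_t=\frac1{1+f_j^2},\qquad\eta^t=-\gamma\lambda_tf_jQ_{\cdot j},\qquad\theta^{t+1}=\theta^t+\eta^t.$$

**Step 4:** Increase $t$ by one. Refresh each $i$ for which

- (a) $\sigma_i(t-t_i)\ge N$, or
- (b) $|\theta_i^t-\theta_i^{t-h}|>\delta$ for some window $(t-h,t]$.

Go to Step 2.

Let $\tau\le J$ be the time at which the method stops. Averages are taken over $\xi^0,\dots,\xi^{\tau-1}$, with weights proportional to $\lambda_t$.

Write $\mathbb E_t$ for expectation given the history before the draw at time $t$, and put $\phi^t=\mathbb E_t\eta^t$. The rows and columns of $Q$ have norm at most $2$, and $|\lambda_tf_j|\le\frac12$. Hence for $t<\tau$,
$$\phi^t=-\frac\gamma{Z_t}F(\xi^t),\quad\|\phi^t\|\le\frac\gamma{\sqrt N},\quad\|\eta^t\|\le\gamma,\quad\mathbb E_t(\eta_i^t)^2\le\frac{4\gamma^2}N,\quad\mathbb E_t\lambda_t=\frac N{Z_t}.\tag{4.3}$$
We first bound the error caused by the lazy updates.

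**Lemma 4.1.** *After the refreshes at any time $t\le\tau$, we have $\sigma_i/6\le\cosh\theta_i^t\le3\sigma_i$. Moreover,*
$$\mathbb E\sum_{t<\tau}\|\xi^t-\sinh\theta^t\|^2\le225\,\gamma^2HJ.$$

*Proof.* Let $\zeta_i=\theta_i^t-\theta_i^{t_i}$. The interval $(t_i,t]$ is a disjoint union of at most $1/\delta$ windows, none of which triggered (b) for $i$. So $|\zeta_i|\le1$. This proves the first claim. By the mean value theorem, it also gives
$$|\xi_i^t-\sinh\theta_i^t|\le\gamma+3\sigma_i|\zeta_i|.\tag{4.4}$$

Put $c_i=\lceil N/\sigma_i\rceil-(t-t_i)$. Rule (a) ensures $c_i\ge1$, and clearly $\sigma_i(c_i-1)\le N$. Consider $\Psi_t=\sum_i\sigma_i^2c_i\zeta_i^2$. After one step, its $i$th term is either zero or $\sigma_i^2(c_i-1)(\zeta_i+\eta_i^t)^2$. So for $t<\tau$,
$$\begin{aligned}\mathbb E_t\Psi_{t+1}-\Psi_t&\le\sum_i\big(-\sigma_i^2\zeta_i^2+2N\sigma_i|\zeta_i||\phi_i^t|+4\gamma^2\sigma_i\big)\\&\le-\tfrac12\sum_i\sigma_i^2\zeta_i^2+2N^2\|\phi^t\|^2+4\gamma^2H\\&\le-\tfrac12\sum_i\sigma_i^2\zeta_i^2+6\gamma^2H.\end{aligned}$$
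As $\Psi_0=0$ and $\Psi_\tau\ge0$, summation gives $\mathbb E\sum_{t<\tau}\sum_i\sigma_i^2\zeta_i^2\le12\gamma^2HJ$. By (4.4), the expectation in the lemma is at most $2\gamma^2NJ+216\gamma^2HJ$. □

**Theorem 4.2.** *Assume* (4.1). *With probability at least $0.96$, the method does not fail and its averages satisfy*
$$\|\bar F\|_\infty\le\epsilon,\qquad\bar D\le\epsilon N.\tag{4.5}$$

*Proof.* Let $\Omega(\theta)=\sum_i\cosh\theta_i$ and $\Phi(\theta)=\Omega(\theta)-\theta^T\xi^*$. Since $\|\theta\|_\infty\le\log2\Omega\le\log4R+\Omega/(2R)$, we have
$$\Phi\ge\tfrac12\Omega-R\log4R.$$
For scalars with $|\eta|\le\frac12$, Taylor's theorem gives $\cosh(\theta+\eta)\le\cosh\theta+\eta\sinh\theta+\eta^2\cosh\theta$. With (4.3) and Lemma 4.1, it follows that for $t<\tau$,
$$\mathbb E_t\Phi(\theta^{t+1})-\Phi(\theta^t)\le-\frac{\gamma D(\xi^t)}{Z_t}+\frac\gamma{\sqrt N}\|\xi^t-\sinh\theta^t\|+\frac{12\gamma^2H}N.$$
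By Lemma 4.1 and the Cauchy–Schwarz inequality, the middle terms have expected sum at most $15\gamma^2J\sqrt{H/N}$. Since $\Phi(0)=N$, (4.2) now gives
$$\mathbb E\Big[\tfrac12\Omega(\theta^\tau)+\gamma\sum_{t<\tau}\frac{D(\xi^t)}{Z_t}\Big]\le N+R\log4R+\frac{27\gamma^2JH}N\le\frac H{3000}.\tag{4.6}$$
All terms on the left are nonnegative. Failure implies $\Omega(\theta^\tau)>H/6$, so it has probability at most $0.004$.

Next, (4.1), (4.2), (4.3) and (4.6) imply
$$\mathbb E\sum_{t<\tau}\lambda_tD(\xi^t)\le\frac{\epsilon NJ}{3000},\qquad\mathbb E\sum_{t<\tau}(1-\lambda_t)=\mathbb E\sum_{t<\tau}\frac{\|f(\xi^t)\|^2}{Z_t}\le\frac J{1500}.$$
With probability at least $0.98$, neither sum exceeds $100$ times its bound. If in addition the method does not fail, then $\sum_t\lambda_t\ge J/2$ and $\bar D\le\epsilon N$.

It remains to bound $\bar F$. Fix $i$ and put
$$X_t=\eta_i^t+\frac\gamma N\lambda_tF_i(\xi^t).$$
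By (4.3), $\mathbb E_tX_t=0$. From (4.1) we get $\|f(\xi)\|\le4\|\xi-\xi^*\|$, and so for $t<\tau$,
$$\|F(\xi^t)\|\le8(H+\gamma N+R)\le9H.$$
Thus $|X_t|\le10\gamma H/N\le1$. Using $\lambda_t^2\le\lambda_t$ and $F_i(\xi^t)^2\le4Z_t$, we also find $\mathbb E_tX_t^2\le16\gamma^2/N$. The inequality $\exp X\le1+X+X^2$ for $|X|\le1$ then yields
$$\mathbb E\exp\Big(\pm\sum_{t<\tau}X_t\Big)\le\exp(16\gamma^2J/N)\le2.$$
So with probability at least $0.99$, we have $|\sum_{t<\tau}X_t|\le\log400N$ for all $i$ at once.

In the absence of failure, $|\sum_t\eta_i^t|=|\theta_i^J|\le\log6H$. On the intersection of all these events,
$$\|\bar F\|_\infty\le\frac{2N}{\gamma J}\log(2400NH)\le\epsilon\,\frac{4N\log H}H\le\epsilon.$$
The excluded events have total probability at most $0.034$. □

The next lemma controls the work in Step 4. Let $\Theta$ be the sum of $\|\theta^t-\theta^{t-h}\|^2$ over all windows with $t\le\tau$.

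**Lemma 4.3.** *We have $\mathbb E\,\Theta\le2J\log_22J$. The number of refreshes in Step 4 is at most $JH/N+\Theta/\delta^2$.*

*Proof.* Set $\eta^t=\phi^t=0$ for $t\ge\tau$. Split each increment into $\phi^t$ and the martingale difference $\eta^t-\phi^t$. By (4.3), a window of length $h$ contributes at most $2h^2\gamma^2/N+2h\gamma^2$ in expectation. There are at most $J/h$ such windows, and by (4.2) they contribute at most $h+N\le2J$ together. There are at most $\log_22J$ lengths.

Rule (b) causes at most $\Theta/\delta^2$ refreshes. A refresh by rule (a) ends a period over which the values of $\sigma_i$ sum to at least $N$. The sum of all $\sigma_i$ over all times $t<\tau$ is at most $JH$, so there are at most $JH/N$ such refreshes. □

## 5. THE LONG STEP PATH FOLLOWING ALGORITHM

The iterates lie in the wide neighborhood
$$\mathcal N(\mu)=\{(u,v)\in T\mid u,v>0,\ \ u_iv_i\ge\mu/2\text{ for all }i,\ \ u^Tv\le2m\mu\}.$$
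One iteration, started from $(u,v)\in\mathcal N(\mu)$, consists of the following steps.

**Step 1:** Let $V=\operatorname{diag}(v)$. Multiply $A$ and $b$ by $V^{-1}$, and multiply $g^0$ and $Y_2$ by $2/\mu$. This preserves the reduced form and multiplies all products $u_iv_i$ by $2/\mu$. The current pair becomes $(u^0,v^0)=(2Vu/\mu,\ e)$.

**Step 2:** Draw $S$ as in Lemma 3.2. If $SA$ does not have full column rank, draw again.

**Step 3:** Apply the method of Section 4 to the $f$ and $Q$ of Section 3, with $R=10\kappa m$ and $\epsilon=1/(200\kappa)$. Use the implementation of Theorem C.2. If it fails or is cut off, go to Step 2.

**Step 4:** Compute $(u',v')$ from (3.4), and put
$$(u^+,v^+)=0.9\,(u',v')+0.1\,(u^0,v^0).$$

**Step 5:** If $(u^+,v^+)$ satisfies the inequalities that define $\mathcal N(1)$, undo the scaling and return it. Otherwise go to Step 2.

**Theorem 5.1.** *Let $T$ be given in the reduced form* (2.1), *with real data, and let $(u,v)\in\mathcal N(\mu)$. The iteration returns a point of $\mathcal N(\mu/2)$ after an expected number $\tilde O(mr+r^\omega)$ of operations. The hidden factor is a power of $\log 2m$.*

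*Proof.* The inclusion $(u',v')\in T$ in Lemma 3.4 needs only that $SA$ have full column rank. So the test in Step 5 guarantees that any returned point is in $\mathcal N(\mu/2)$. By Theorem C.2, one attempt costs $\tilde O(mr+r^\omega)$ operations. It therefore suffices to show that an attempt succeeds with probability at least $0.8$.

After scaling, $u^0\ge e$, $v^0=e$ and $u^{0T}v^0\le4m$. Lemma 3.1 provides $(u^*,v^*)$, and (1.2) gives
$$\|u^*\|_1+\|v^*\|_1\le u^{0T}v^0+u^{*T}v^*\le5m.$$
Hence $\|\xi^*\|_1\le5m(1+\kappa)\le R$, and also $N\le R$.

With probability at least $0.9$, (3.1) holds, and then Lemma 3.3 gives (4.1). In that case Theorem C.2 delivers averages satisfying (4.5) with probability at least $0.9$. For such averages, Lemma 3.4 gives
$$u'\ge\bar u-0.01e,\qquad v'\ge\bar v-0.01e,\qquad u'^Tv'\le m+\epsilon N+0.05m\le1.1m.$$
Thus $u^+\ge0.9\bar u>0$ and $v^+\ge0.9\bar v>0$, so $u_i^+v_i^+\ge0.81$. By (1.2), the function $u^Tv$ is convex on $T$. Therefore
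$$u^{+T}v^+\le0.9(1.1m)+0.1(4m)<2m,$$
and the test in Step 5 is passed. □

*Proof of Theorem 1.1.* Appendix A either shows that the problem is unsolvable, or constructs an artificial problem with $2m+1$ inequalities of rank at most $r+1$. The number $22\ell$ is admissible for that problem, and a point of $\mathcal N(10\Lambda^{10})$ is known. Put the artificial problem in reduced form by Lemma 2.2.

Let $\Lambda'=\Lambda^{22}$. After $O(\ell)$ applications of Theorem 5.1 we have $(u,v)\in\mathcal N(\mu)$ with $\mu\le\Lambda'^{-28}$. All components of the starting pair are at least one, so (1.2) gives
$$\|u\|_1+\|v\|_1\le40(2m+1)\Lambda^{10}\le\Lambda'.$$
Theorem B.2, applied to the artificial problem, now produces an exact solution of it. Theorem A.1 turns this into the correct answer for AVI$(q,M,X)$. The work outside the iterations is $\tilde O(Kn+n^\omega)$ in expectation, and $Kn\le(m+p)n+n^\omega$. □

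*Remark.* Theorem 5.1 also applies to a linear complementarity problem $v=AYA^Tu+b$, where $A$ has $r$ independent columns and $Y$ is positive semi-definite, symmetric or not. Take $Y_1=Y$, $Y_2=I$ and $y^0=g^0=0$.

## 6. CONCLUSION

For integer data, a monotone affine variational inequality can be solved exactly with $O(\ell)$ long steps, each of expected cost $\tilde O(mr+r^\omega)$. The remaining work is $\tilde O((m+p)n+n^\omega)$ in expectation. Symmetry of $M$ plays no role. As in [5], the bounds count arithmetic operations, and we make no claim about bit complexity. Unlike the algorithm of [5], ours is randomized. Its constants were chosen to keep the proofs short.

## APPENDIX A. CONSTRUCTING A STARTING POINT

We use one artificial variable with a large cost, as in [5, Appendix A]. First apply Lemma 2.1 to
$$Bx=d,\qquad B^Ts+Mx+A^Tu=-q,$$
with no sign restrictions. If this system is inconsistent, then (AVI) is unsolvable. Otherwise we obtain a solution $(s^0,x^0,u^0)$ with entries of absolute value at most $K\Lambda^2\le\Lambda^3/4$.

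Let $\Gamma=\Lambda^5$, so that $\|Ax^0\|_\infty\le\Gamma/16$. Define a monotone problem in the variables $(x,t)$ by
$$M'=\begin{pmatrix}M&0\\0&0\end{pmatrix},\quad q'=\begin{pmatrix}q\\(2m+1)\Gamma\end{pmatrix},\quad A'=\begin{pmatrix}A&-e\\-A&-e\\0&-1\end{pmatrix},\quad b'=\begin{pmatrix}b\\\Gamma e\\0\end{pmatrix},$$
with $B'=(B\ \ 0)$ and $d'=d$. Its equations (1.1) are satisfied by $s^0$, the point $(x^0,10\Gamma)$, and the multipliers
$$(\Gamma e+\tfrac12u^0,\ \ \Gamma e-\tfrac12u^0,\ \ \Gamma).$$
These multipliers lie in $[0.9\Gamma,1.1\Gamma]$, and the slacks lie in $[9\Gamma,12\Gamma]$. We therefore have a point of $\mathcal N(10\Gamma^2)$.

Let $G'$ be the matrix (1.1) of the new problem. Delete its last column, and the row and column belonging to $t$. What remains arises from a submatrix of $G$ by adding zero or negated copies of rows and columns, so its subdeterminants are bounded by $\Lambda$. Each deleted line has at most $\Lambda$ entries, of absolute value at most $\Lambda^6$. Expansion along these three lines bounds every subdeterminant of $G'$ by $\Lambda^{22}$. Thus $22\ell$ is admissible.

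**Theorem A.1.** *Take any solution of* (GLCP) *for the artificial problem. If $t=0$ and the second block of multipliers vanishes, then $x$ solves* AVI$(q,M,X)$. *Otherwise* AVI$(q,M,X)$ *is unsolvable.*

*Proof.* In the first case, the remaining variables satisfy the original (GLCP).

Conversely, suppose that the original problem is solvable. By Lemma B.1(ii), its (GLCP) has a solution $(s,x,u,v)$ with entries bounded by $\Lambda$. This extends to a solution of the artificial problem with $t=0$ and
$$u'=(u,\ 0,\ (2m+1)\Gamma-e^Tu),\qquad v'=(v,\ \Gamma e+Ax,\ 0).$$
The last multiplier and the second block of slacks are positive. For any solution $(u'',v'')$ of the artificial problem, (1.2) gives $u'^Tv''+v'^Tu''\le0$. Hence its last slack, which equals $t$, and its second block of multipliers are zero. □

## APPENDIX B. RECOVERING AN EXACT SOLUTION

We identify the components that vanish in every solution, and then solve one linear system. This way of rounding follows [15].

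In this appendix $w=(s,x,u,v)$, and (1.1) is written as $Ew=c$. All subdeterminants of $(E\ \ {-c}\ \ {-I})$ are bounded by $\Lambda$. A vector *conforms* to $w$ if each of its nonzero components has the sign of the corresponding component of $w$.

**Lemma B.1.** (i) *If $\beta=\Lambda\|Ew-c\|_1\le\frac12$, there is a vector $w^*$ conforming to $w$ with $Ew^*=c$ and $|w_j^*-w_j|\le2\beta(1+|w_j|)$ for all $j$.*

(ii) *If $Ew=c$, there is a conforming solution with entries bounded by $\Lambda$. For each $j$ with $w_j>0$, there is also a conforming solution whose $j$th component is at least $1/\Lambda$.*

*Proof.* Every vector in a subspace is a sum of conforming elementary vectors, that is, nonzero vectors of minimal support in the subspace [22]. Apply this to $(w,1,Ew-c)$ in the null space of $(E\ \ {-c}\ \ {-I})$. By Cramer's rule, the ratio of two nonzero components of an elementary vector is at most $\Lambda$ in absolute value.

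(i) The terms with a nonzero last block sum to a vector $(w',t',Ew-c)$. The $1$-norms of their last blocks add up to $\|Ew-c\|_1$, so $\|w'\|_\infty\le\beta$ and $0\le t'\le\beta$. Take $w^*=(w-w')/(1-t')$.

(ii) All terms now have a zero last block. Some term has a positive middle component, and scaling that component to one gives the first solution. Next take a term with a positive $j$th component. If its middle component is positive, scale it in the same way. Otherwise add a large multiple of it to the first solution. □

**Theorem B.2.** *Let the data be integers, and let $(u,v)\in\mathcal N(\mu)$ with $\mu\le\Lambda^{-28}$ and $\|(u,v)\|_\infty\le\Lambda$. Then* (GLCP) *is solvable, and a solution can be found in expected $\tilde O(Kn+n^\omega)$ operations.*

*Proof.* Complete $(u,v)$ to a solution $w$ of $Ew=c$ by Lemma 2.1, and put $\nu=\sqrt\mu\le\Lambda^{-14}$.

For each $i$, the smaller of $u_i$ and $v_i$ is at most $\sqrt{2m\mu}\le\Lambda\nu$. Setting these components to zero creates a residual of $1$-norm at most $mK\Lambda^2\nu\le\Lambda^4\nu/16$. Lemma B.1(i) then gives a solution of (GLCP) whose $u$ and $v$ components are within $\Lambda^6\nu$ of those of $w$. So a component of $(u,v)$ that vanishes in all solutions is at most $\Lambda^6\nu$ in $w$.

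Suppose instead that $u_i$ is positive in some solution. By Lemma B.1(ii), there is a solution with $u_i^*\ge1/\Lambda$. From (1.2) we get $u_i^*v_i\le2m\mu$, and hence
$$u_i\ge\frac\mu{2v_i}\ge\frac1{4m\Lambda}\ge\Lambda^{-2}.$$
The same argument applies to $v_i$. Call a component of $(u,v)$ *small* if it is below $\Lambda^{-2}$. The small components are exactly those that vanish in all solutions, and each pair $u_i,v_i$ contains one.

Set the small components to zero. The residual has $1$-norm at most $2mK\Lambda^7\nu\le\Lambda^9\nu$. It can be removed by changing only the other components of $w$, since a solution of (GLCP) exists. To compute such a change, leave out the equations that define the slacks that are not small. The remaining system has a submatrix of $G$ as its matrix, so Lemma 2.1 gives a correction of maximum norm at most $\Lambda^{10}\nu$.

The omitted equations then change their slacks by at most $\Lambda^9\nu+n\Lambda^{11}\nu\le\Lambda^{12}\nu$. No change exceeds $\Lambda^{-2}$, so $u$ and $v$ remain nonnegative. The result solves (GLCP). □

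## APPENDIX C. SAMPLING WITH SPARSE PLUS LOW RANK MATRICES

We use random projections to sample components and to locate large ones, as is done in [3, 4]. Call a matrix with $N$ rows and $O(N)$ columns *structured* if it is given as $E_0+E_1E_2$, where $E_0$ has $O(1)$ nonzero entries per column and $E_1$ has $O(r)$ columns.

Arrange $\{1,\dots,N\}$ in a binary tree of depth at most $\rho=\lceil\log_2N\rceil$, and identify each node with its set $I$ of leaves. Let $\Pi$ be a $k'\times N$ matrix of independent random signs. For $c\in\mathbb R^N$, estimate $\|c_I\|^2$ by $\|\Pi_{\cdot I}c_I\|^2/k'$. Call $\Pi$ *accurate* for $c$ if the relative error is at most $1/(8\rho)$ at every node.

For a fixed vector, the relative error of one such estimate exceeds $\beta\in(0,1)$ with probability at most $2\exp(-k'\beta^2/12)$ [1]. We can therefore choose $k'=O(\rho^2\log(NJ))$ so that $\Pi$ is accurate for any fixed $c$ with probability at least $1-1/(300J)$.

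**Lemma C.1.** *Let $E$ be structured, and let $J=\tilde O(N)$. After $\tilde O(Nr)$ operations of preparation, we can maintain $c=Eh$ so that changing a component of $h$, or reading a component of $c$, costs $\tilde O(r)$. If $\Pi$ is accurate for $c$, we can also do the following.*

(i) *List all $i$ with $|c_i|>\delta$, in $\tilde O\big(r(1+\|c\|^2/\delta^2)\big)$ operations.*

(ii) *Draw $j$ with probability exactly $(1+c_j^2)/(N+\|c\|^2)$, by independent trials that each cost $\tilde O(r)$ and succeed with probability at least $1/4$.*

*Proof.* Compute $\Pi_{\cdot I}(E_1)_{I\cdot}$ for all nodes, from the leaves upward. Maintain $E_0h$, $E_2h$ and all vectors $\Pi_{\cdot I}(E_0h)_I$. A change of one component of $h$ affects $O(\rho)$ of the latter. Each component of $c$, and each node estimate, is then available in $\tilde O(r)$ operations.

(i) Search down from the root, entering only nodes whose estimate exceeds $\delta^2/2$, and read $c_i$ at each leaf reached. No required index is missed, and at most $3\|c\|^2/\delta^2$ nodes are entered on each level.

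(ii) Give node $I$ the weight $|I|$ plus its estimate, and let $\tilde Z$ be the weight of the root. Walk down the tree, choosing children in proportion to their weights. Along the way, compute the probability $\pi_j$ of the leaf $j$ that is reached. The errors on the at most $\rho$ levels compound to
$$\tfrac12\le\frac{\tilde Z\pi_j}{1+c_j^2}\le2.$$
Accept $j$ with probability $\min\{1,(1+c_j^2)/(2\tilde Z\pi_j)\}$, which is at least $1/4$. A trial then returns $j$ with probability $(1+c_j^2)/(2\tilde Z)$. This is proportional to $1+c_j^2$, as required. □

**Theorem C.2.** *Let $f$ and $Q$ be as in Section 3, with $R=10\kappa m$ and $\epsilon=1/(200\kappa)$. The method of Section 4, followed by the computation of* (3.4), *has an implementation that always stops within $\tilde O(mr+r^\omega)$ operations. If* (4.1) *holds, then with probability at least $0.9$ it returns averages that satisfy* (4.5).

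*Proof.* Here $H$ and $J$ are $\tilde O(m)$, while $1/\gamma$ and $1/\delta$ are $\tilde O(1)$. Put $P=Y_1(Y_2+C^TCY_1)^{-1}$. We compute $C$ in $\tilde O(mr)$ operations, and $C^+$ and $CP$ in $\tilde O(r^\omega)$. By (3.2), the three blocks of $f$ are
$$u-w,\qquad-v-A(C^+z)+\text{const},\qquad z-CP(C^Tz-A^Tw)+\text{const}.$$
Thus $f$ is a structured matrix applied to $(u,v,w,z,1)$. The matrix $Q$ is structured as well, since $U=AC^+$.

Use three copies of the structure in Lemma C.1. The first holds $f$ and draws the indices. The second holds $\theta$, which is $Q$ times a vector that changes in one component per step. The third tests rule (b). For a window of length $h$, the difference $\theta^t-\theta^{t-h}$ is $Q$ times a vector with at most $h$ nonzero components. We load that vector, apply Lemma C.1(i), and unload it. The lengths of all windows sum to $\tilde O(J)$.

At a refresh, $|\theta_i|\le\log6H+1$ by Lemma 4.1. Taylor polynomials therefore provide $\xi_i$ and $\sigma_i$ in $\tilde O(1)$ operations. For a component of $a$, find $u_i>0$ by bisection so that $a_i=u_i-1/u_i$ has the required accuracy, and set $v_i=1/u_i$. Only rational operations are needed.

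The averages of $u,v,w,z$ are updated at refreshes and at the end, using partial sums of the $\lambda_t$. From them, $\bar F$ and (3.4) take $\tilde O(mr)$ operations. So, as long as $\Pi$ is accurate, the cost after preparation is $\tilde O(r)$ times
$$J+JH/N+\Theta/\delta^2+(\text{number of sampling trials}).\tag{C.1}$$

It remains to justify using one $\Pi$ for the whole run. In the exact method of Section 4, a run is determined by its sequence of drawn indices, and its probability does not involve $\Pi$. Call a run *good* if it does not fail, satisfies (4.5), and has $\Theta\le200J\log_22J$. By Theorem 4.2 and Lemma 4.3, the good runs have total probability at least $0.95$.

Fix a good run. It involves $J$ values of $f$ and at most $2J$ window differences. So $\Pi$ is accurate for all of them with probability at least $0.99$. For every such $\Pi$, induction on $t$ and Lemma C.1 show that the implementation produces this run with exactly its probability under the exact method. Given $\Pi$ and the run, the numbers of trials are geometric with mean at most $4$. Their sum is thus at most $400J$ with probability at least $0.99$.

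Sum over the good runs. With probability at least $0.95\cdot0.99^2>0.9$, the implementation produces a good run with at most $400J$ trials, and then (C.1) is $\tilde O(m)$. Cutting off the computation at the corresponding number of operations proves the theorem. □
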